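\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{defi}{Definition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rema}{Remark}[section]
\newenvironment{dem}{\noindent{\bf Proof: }}{$\quad\Box$\medskip}
\newcommand{\one}{{\bf 1}}
\newcommand{\ii}{{\rm i}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{How fast can the environment of a safety area mix?\\
Lower bounds for fluctuations under absolute regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract}\\
Marr\'on and Tablar obtain safety areas for an epidemic when the empirical distribution of its environment converges almost surely faster than $n^{-1/2}$. We determine how quickly a stationary, nonconstant environment with this property can forget its past, in terms of the coefficients $\beta(n)$ of absolute regularity. A two-valued environment attains
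$$\beta(n)=O\left(\frac1{\sqrt{\log n}\,\log\log n}\right),$$
and the same rate with $o$ in place of $O$ is impossible.

The main result is a general lower bound. If a stationary, integrable, absolutely regular sequence is not a constant plus a coboundary, then its partial sums fluctuate, in probability, at least on the scale
$$\sqrt n\,\exp\Big(-C_0\sum_{k=2}^n\frac{\beta(k)}{k\sqrt{\log k}}\Big),$$
where $C_0$ is an absolute constant. This is of order $\sqrt n$ when the series converges, and it is always $\sqrt n\,e^{-o(\sqrt{\log n})}$. Two-valued examples show that both conclusions are sharp.

\section{Introduction}

In the model of Marr\'on and Tablar \cite{mt}, the infected region $S_n$ grows at step $n$ by a radius $r_n=r(\xi_n,Y_n)$. Here $\xi$ is an i.i.d.\ noise and $Y$ is an independent environment, which we take to have values in $[0,\infty)$. Let $F(t;y)=P(r(\xi_0,y)\le t)$, and let $F(t)$ be the limit of the averages of $F(t;Y_i)$. The points at distance more than $\delta_{n+1}$ from $S_n$ form a safety area of level $(\epsilon,\alpha)$ if
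$$\limsup_n P\left(1-F(\delta_{n+1})>\epsilon\right)\le\alpha .$$
Theorem 2.3 of \cite{mt} obtains such an area from
\begin{equation}\label{rule}
\delta_{n+1}=\min\Big\{t:\ \frac1n\sum_{i=1}^n\one_{\{r_i>t\}}<\epsilon-\frac{\mathbb C_\alpha}{\sqrt n}\Big\}.
\end{equation}
The number $\mathbb C_\alpha$ is the upper $\alpha$-quantile of $\sup|\mathbb U|$, where $\mathbb U$ is the centered Gaussian process with covariance $\lim\frac1n\sum_{i\le n}F(s;Y_i)(1-F(t;Y_i))$, $s\le t$.

Two properties of the environment appear in that work.
\begin{itemize}
\item[a)] The margin in (\ref{rule}) accounts only for the noise. For this reason the empirical distribution function $F^n_Y$ is assumed to approach its limit $\lambda^Y$ so fast that
\begin{equation}\label{hyp}
\sqrt n\,\sup_{x\ge0}\left|F^n_Y(x)-\lambda^Y(x)\right|\longrightarrow0\quad\mbox{a.s.}
\end{equation}
\item[b)] The limit $\lambda^Y$ is deterministic when $Y$ is regular, meaning that its tail $\sigma$-algebra is trivial \cite[Remark 1.2]{mt}.
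\end{itemize}
These properties pull in opposite directions. A periodic environment satisfies (\ref{hyp}) but never forgets its phase, and a nonconstant i.i.d.\ environment violates (\ref{hyp}). We ask how far (\ref{rule}) can be carried toward environments that forget quickly.

For a stationary sequence $X$, let $\beta(n)$ be the total variation distance between the joint law of $(X_k)_{k\le0}$ and $(X_k)_{k\ge n}$ and the product of their laws. The sequence is absolutely regular if $\beta(n)\to0$. It is then regular, and mixing in the ergodic sense \cite{survey}. Put
$$B(x)=\sum_{2\le k\le x}\frac{\beta(k)}{k\sqrt{\log k}}.$$
For stationary, absolutely regular sequences we prove the following.
\begin{itemize}
\item[$i$)] If $X$ is integrable and is not a constant plus a coboundary, its partial sums fluctuate at least on the scale $\sqrt n\,e^{-C_0B(n)}$ (Theorem \ref{lower}).
\item[$ii$)] A nonconstant environment with $B(\infty)<\infty$ cannot satisfy (\ref{hyp}) even in probability. For every nonincreasing rate $b(n)\ge1/\log n$, tending to $0$, for which the series diverges, some nonconstant environment with $\beta(n)=O(b(n))$ does satisfy it in probability (Corollaries \ref{env} and \ref{sharp}).
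\item[$iii$)] For the almost sure condition (\ref{hyp}) itself, the critical rate is $1/(\sqrt{\log n}\,\log\log n)$ (same corollaries).
\item[$iv$)] For every atomless environment with $B(\infty)<\infty$ and every $\alpha<1/2$, the rule (\ref{rule}) with $\epsilon=1/2$ fails for some radius function (Corollary \ref{fail}).
\end{itemize}
We do not determine the best value of $C_0$.

\begin{rema}
{\rm The closest earlier results that we know are these. Under strong mixing with no rate, Bradley \cite{br94} proved a dichotomy between tightness and dissipation of partial sums, and tightness is tied to coboundaries by a theorem of Schmidt (see \cite{br95}). For bounded sequences with summable mixing coefficients, Gordin's martingale decomposition \cite[Chapter 5]{hh} gives either a coboundary or fluctuations of order $\sqrt n$. By $i$), the rate $\beta(n)=O((\log n)^{-a})$ with any $a>1/2$ already forces a coboundary or fluctuations of at least this order.

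Logarithmic rates were known to suffice for coefficients of correlation type: unbounded variances grow linearly if these coefficients are summable along the powers of two \cite{br81}. Absolute regularity gives no control of such coefficients in general. For Gaussian sequences, the role of $\sqrt{\log n}$ is suggested by the spectral description of absolute regularity in \cite[Chapter IV]{ir}, and our examples start from that theory.

A sequence of zeros and ones whose sums have variance $o(n)$ is called hyperuniform \cite{lr}. Bounded fluctuations on the line are known to force a periodic component \cite{agl}. Our results identify the rates of absolute regularity that such a hyperuniform sequence can have.}
\end{rema}

The idea of the lower bound is as follows. If two adjacent sums of length $2^i$ have correlation $\rho_i$, then doubling the length multiplies the variance per unit time by $1+\rho_i$. Distant scales should give almost independent tests of the independence of past and future, so over $K$ scales one expects $\sum|\rho_i|\le C\beta\sqrt K$. The difficulty is that the sequence may behave arbitrarily on an event of probability $\beta$, whereas each scale must be understood with accuracy $\beta/\sqrt K$. We therefore delete the times at which past and future are too dependent, and observe the sums only at the remaining times. Each deleted time is charged to only a few scales.

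We use the following notation and conventions.
\begin{itemize}
\item Stationary means strictly stationary and indexed by $\mathbb Z$, and $T$ is the shift. The partial sums of $X$ are given by $H_0=0$ and $H_k-H_{k-1}=X_k$, $k\in\mathbb Z$.
\item $C$ and $c$ are positive absolute constants that may change from line to line. Constants implied by $O(\cdot)$ may depend on the process in Section 2, and are absolute in the Appendix.
\item Geometric variables take values in $\{1,2,\dots\}$ and are independent of everything else.
\item If $k+1$ blocks of $X$ are separated by gaps of length $g$, their joint law is within $k\beta(g)$ of the product law, by induction on $k$. If $X'$ is an independent copy of $X$, the coefficients of $X-X'$ are at most $2\beta(n)$.
\end{itemize}

\section{Main results}

\begin{defi}
A stationary real sequence $X$ is degenerate if $X_1=\mu+f(TX)-f(X)$ a.s.\ for some constant $\mu$ and some measurable real function $f$.
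\end{defi}

In the degenerate case $H_n-n\mu$ is tight, so this case has to be excluded. We measure the size of the sums with a truncated square,
$$\psi(z)=z^2(1+z^{2p})^{-1/p},\quad p=400,\qquad \Gamma_i(u)=E\,\psi(uH_a),\quad u>0,$$
where $a$ is geometric with mean $2^i$. We have $\frac12\min(1,z^2)\le\psi(z)\le\min(1,z^2)$. The function $\Gamma_i$ is continuous and increasing, $\Gamma_i(u)/u^2$ is decreasing, and $\Gamma_i\le2\Gamma_{i+1}$ by Lemma \ref{geo}.

The lower bounds rest on the next theorem, which is proved in the Appendix.

\begin{theo}\label{key}
There are absolute constants $K_0$, $\beta_0\in(0,1)$ and $C$ with the following property. Let $X$ be stationary, with the same law as $-X$ and with $E|X_1|\le1$. Let $I\ge K\ge K_0$ be integers, let $g=\lceil2^{K/4}\rceil$, and let $\beta$ be a number such that
$$\max\{\beta(g),1/K\}\le\beta\le\beta_0 .$$
Put $v=\beta^{1/100}$, and suppose that $\Gamma_I(U_I)=v$ for some $U_I\le(3/4)^K$. Then for every $i>I$ the equation $\Gamma_i(U_i)=v$ has a solution, $U_i\le\frac34U_{i-1}$, and
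$$2^iU_i^2\le2^IU_I^2\,\exp\left(C\beta\sqrt K+CK^{-1/500}\right),\qquad I\le i\le I+K .$$
\end{theo}

We also use Esseen's form of the Kolmogorov--Rogozin inequality \cite{esseen}: for i.i.d.\ real variables $\zeta_1,\zeta_2,\dots$ and $x>0$,
\begin{equation}\label{ess}
\sup_yP\left(|\zeta_1+\dots+\zeta_k-y|\le2x\right)\le C\left(k\,E\min\{1,(\zeta_1-\zeta_2)^2/x^2\}\right)^{-1/2}.
\end{equation}

\begin{theo}\label{lower}
There is an absolute constant $C_0$ such that the following holds. Let $X$ be stationary, absolutely regular, integrable and not degenerate, and put $s_n=\sqrt n\,e^{-C_0B(n)}$. Then there is $D<\infty$, depending on $X$, such that
$$\limsup_n\ \sup_yP\left(|H_n-y|\le t\,s_n\right)\le Dt\qquad\mbox{for every }t>0 .$$
\end{theo}

\begin{dem}
We may assume that $E|X_1|\le1/2$. Let $\tilde H$ be the partial sums of $X-X'$, and let $\Gamma_i$ refer to $\tilde H$. For $K$ a power of two, put
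$$\beta_K=2\beta(\lceil2^{K/4}\rceil)+1/K,\qquad v_K=\beta_K^{1/100}.$$
Fix such a $K_1\ge K_0$ with $\beta_{K_1}\le\beta_0$. By Lemma \ref{start} there is $I_1\ge K_1$ with $\Gamma_{I_1}((3/4)^{K_1})>v_{K_1}$. Say that $i\ge I_1$ belongs to stage $K$ if $K\le i-I_1+K_1<2K$, and then define $U_i$ by $\Gamma_i(U_i)=v_K$.

We apply Theorem \ref{key} to the stages in turn. Between two stages the level $v_K$ is lowered, which decreases $U_i$ and does not decrease $\Gamma_i(U_i)/U_i^2$. By monotonicity of $\beta(\cdot)$,
$$\beta(\lceil2^{K/4}\rceil)\sqrt K\le C\left(B(2^{K/4})-B(2^{K/8})\right).$$
Hence all the $U_i$ exist, and for $i$ in stage $K$,
\begin{equation}\label{stage}
U_i\le(3/4)^{i-I_1+K_1},\qquad\frac{\Gamma_i(U_i)}{2^iU_i^2}\ge c_1e^{-2C_0B(2^{K/4})},
\end{equation}
where $C_0$ is absolute and $c_1>0$ depends on $X$.

It suffices to consider $t$ so small that $R:=c_1/(32t^2)\ge1$. Let $x=ts_n$, which tends to infinity because $B(n)=o(\sqrt{\log n})$. Choose $i$ with $U_i<1/x\le U_{i-1}$, let $K$ be its stage, and let $g=\lceil2^{K/4}\rceil$. Then $K\to\infty$, and $2^{K/4}\le(4/3)^{K-1}\le x\le n$ for large $n$. The number $\Gamma=\Gamma_i(1/x)$ satisfies $\Gamma\ge v_K$, and by (\ref{stage}),
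$$x^2\Gamma\ge\frac{\Gamma_i(U_{i-1})}{U_{i-1}^2}\ge\frac{c_1}4\,2^ie^{-2C_0B(n)},\qquad\mbox{that is,}\qquad\frac{2^i}\Gamma\le\frac{4t^2n}{c_1}.$$
There is an integer $a\ge1$ with
$$\gamma:=E\psi(\tilde H_a/x)\ge\frac\Gamma2\left(1+2^{-i}a\right),$$
since both sides average to $\Gamma$ when $a$ is geometric with mean $2^i$. Let $k=\lceil R/\gamma\rceil\le2R/\gamma$. Then $ka\le n/2$ and $k\le4R/v_K$, so $k\beta_K\to0$ and $kg/x\to0$.

Split $\{1,\dots,n\}$ into $k$ blocks of length $a$, each followed by a gap of length $g$, and one remaining block. The sum over the gaps exceeds $x$ in absolute value with probability at most $kg/x$. The blocks are within $k\beta_K$ of being independent. By (\ref{ess}),
$$\sup_yP(|H_n-y|\le x)\le C(k\gamma)^{-1/2}+o(1)\le CR^{-1/2}+o(1),$$
which is the assertion.
\end{dem}

An almost sure statement holds at a slightly slower rate, for which $B(\infty)$ may be infinite.

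\begin{theo}\label{as}
Let $X$ be as in Theorem \ref{lower}, and suppose that $\beta(n)=o(1/(\sqrt{\log n}\,\log\log n))$. Then, for every constant $\mu$,
$$\limsup_n|H_n-n\mu|/\sqrt n=\infty\quad\mbox{a.s.}$$
\end{theo}

\begin{dem}
Here $B(n)=o(\log\log\log n)$, so $s_n\ge\sqrt n(\log\log n)^{-1/4}$ for large $n$. By Theorem \ref{lower} and the symmetry of $\tilde H_n$, there is $t>0$ with $P(\tilde H_n>ts_n)\ge1/3$ for large $n$.

For large $j$ put $k=\lfloor\frac15\log j\rfloor$ and $n_j=\lfloor4^j/(2k)\rfloor$. Inside $(2\cdot4^j,3\cdot4^j]$ choose an interval made of $k$ blocks of length $n_j$, each followed by a gap of length $\lceil2^{j/2}\rceil$. Let $A_j$ be the event that the increment of $\tilde H$ over this interval exceeds $\frac12kts_{n_j}$. This threshold is at least $ct\,2^j(\log j)^{1/4}$, and for large $j$,
$$P(A_j)\ge3^{-k}-2k\beta(\lceil2^{j/2}\rceil)-O(2^{j/2}/s_{n_j})\ge j^{-1/4}.$$
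Fix a large $J$, and let $q_j$ be the probability that none of $A_J,\dots,A_j$ occurs. Then
$$q_j\le(1-j^{-1/4})q_{j-1}+2\beta(4^j).$$
Since $\beta(4^j)=o(j^{-1/4})$, we get $q_j\to0$. So infinitely many $A_j$ occur, and $\limsup|\tilde H_n|/\sqrt n=\infty$ a.s.

If $H_n-n\mu=O(\sqrt n)$ had positive probability, it would hold for both independent copies with positive probability. This is a contradiction.
\end{dem}

\begin{cor}\label{env}
Let $Y$ be a stationary, absolutely regular environment with $Y_1$ not a.s.\ constant.
\begin{itemize}
\item[$i$)] If $B(\infty)<\infty$, the left side of (\ref{hyp}) does not tend to $0$ in probability.
\item[$ii$)] If $\beta(n)=o(1/(\sqrt{\log n}\,\log\log n))$, the left side of (\ref{hyp}) is a.s.\ unbounded.
\end{itemize}
\end{cor}

\begin{dem}
By ergodicity, $\lambda^Y$ is the law of $Y_1$. Choose $x$ with $0<\lambda^Y(x)<1$ and let $X_k=\one_{\{Y_k\le x\}}$. We only have to check that $X$ is not degenerate, and the argument is classical (compare \cite{agl}). If $X_1=\mu+f(TX)-f(X)$, then $H_n/n\to\mu$ in probability, so $\mu=\lambda^Y(x)$. Thus $e^{2\pi\ii f}$ is an eigenfunction of $T$ with eigenvalue $e^{-2\pi\ii\mu}\ne1$, which is impossible under mixing.
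\end{dem}

Under the first condition, it is not only the hypothesis of \cite{mt} that fails. The conclusion fails too.

\begin{cor}\label{fail}
Let $Y$ be stationary and absolutely regular, with $B(\infty)<\infty$ and $Y_1$ atomless. Let $\xi_0$ be uniform on $(0,1)$ and $0<\alpha<1/2$. There is a radius function, with all the $F(\cdot\,;y)$ uniformly Lipschitz, for which (\ref{rule}) does not give a safety area of level $(1/2,\alpha)$.
\end{cor}

\begin{dem}
After applying its distribution function, we may suppose that $Y_1$ is uniform on $(0,1)$. Let $H_n$ count the $i\le n$ with $Y_i\ge1/2$. By Theorem \ref{lower} and the preceding proof, there is $t>0$ with $\liminf P(|H_n-n/2|>t\sqrt n)>2\alpha$. Replacing $Y$ by $1-Y$ if necessary,
$$\limsup_nP(H_n<n/2-t\sqrt n)>\alpha .$$
Take $r(\xi,y)=(\lfloor Jy\rfloor+\xi)/J$ with $J$ even. Then $F$ is uniform on $(0,1)$, and $\mathbb U$ consists of $J$ independent Brownian bridges multiplied by $J^{-1/2}$. Hence $P(\sup|\mathbb U|\ge t)\le2Je^{-2Jt^2}$, and $\mathbb C_\alpha<t$ for large $J$. Exactly $H_n$ of the radii are at least $1/2$. So $H_n<n/2-t\sqrt n$ implies $\delta_{n+1}<1/2$, and then $1-F(\delta_{n+1})>1/2$.
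\end{dem}

We now turn to the examples. They are obtained by rounding a Lipschitz envelope of a Gaussian path.

\begin{theo}\label{example}
Let $\rho_1,\rho_2,\dots\ge0$ satisfy $\sum\rho_j^2<\infty$, and put $R(x)=\sum_{j\le x}\rho_j$. There are a stationary sequence $Y$ with $P(Y_1=0)=P(Y_1=1)=1/2$, and a centered Gaussian sequence $W$ with stationary increments and $W_0=0$, such that:
\begin{itemize}
\item[$i$)] the coefficients of $Y$ satisfy $\beta(n)^2=O\big(n^{-1/2}+\sum_{2^j>\sqrt n}\rho_j^2\big)$;
\item[$ii$)] $\Var W_n=O\big(n\,4^{-R(\log_2n)}\big)$;
\item[$iii$)] the variables $Y_1+\dots+Y_n-n/2-W_n$ have exponential tails, uniformly in $n$.
\end{itemize}
\end{theo}

\begin{dem}
{\it The Gaussian sequence.} Let $q_j=\exp(-2^{-j})$ and
$$h(z)=\prod_{j\ge1}\Big(\frac{1-q_{j+1}z}{1-q_jz}\Big)^{\rho_j}=\exp\Big(-\sum_{k\ge1}c_kz^k\Big),\qquad kc_k=\sum_j\rho_j\,(q_{j+1}^k-q_j^k).$$
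Let $Z_k=W_k-W_{k-1}$ have spectral density $f(\theta)=|h(e^{\ii\theta})|^2$ with respect to $d\theta/2\pi$. We have
$$|1-q_je^{\ii\theta}|^2=4q_j\left(\sinh^22^{-j-1}+\sin^2(\theta/2)\right).$$
So for $|\theta|\asymp2^{-J}$, the logarithm of the $j$th factor of $f$ is $-\rho_j\one_{\{j\le J\}}\log4+O(2^{-j}+4^{-|j-J|})$, and $f(\theta)\asymp4^{-R(J)}$. Thus $f$ is bounded. Since $\rho_j\to0$, we also have $1/f=O(|\theta|^{-1/2})$ and
$$\Var W_n=O\Big(n\sum_J2^{-|J-\log_2n|}\,4^{-R(J)}\Big)=O\big(n\,4^{-R(\log_2n)}\big).$$

We bound the coefficients $\beta_Z$ of $Z$ by the method of \cite{ir}. Represent $Z_k$ by $e^{\ii k\theta}h$ in $L^2(d\theta/2\pi)$, and put $\sigma=h/\bar h=e^{\ii\phi}$, where $\phi=-2\sum c_k\sin k\theta$. The function $h$ is outer. By Beurling's theorem, the closed spans of $(Z_k)_{k\ge n}$ and $(Z_k)_{k\le0}$ have the orthonormal bases $(e^{\ii k\theta})_{k\ge n}$ and $(\sigma e^{\ii k\theta})_{k\le0}$. The sum $M_n$ of the squared inner products between these bases is at most $\sum_{k\ge n}k|\hat\sigma(k)|^2$.

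For any $w\in L^2$, Parseval's identity gives
$$\int_0^{1/n}\|w(\cdot+t)-w\|_2^2\,\frac{dt}{t^2}\asymp\sum_k|k|\min(1,|k|/n)\,|\hat w(k)|^2,$$
and the left side is no larger for $\sigma$ than for $\phi$. The weights $q_{j+1}^k-q_j^k$ have sum at most $1$ over $j$, and each is at most $k2^{-j}q_{j+1}^k$. By Jensen's inequality,
$$M_n\le C\sum_kkc_k^2\min(1,k/n)\le C\sum_j\rho_j^2\min(1,2^j/n).$$
For Gaussian vectors with canonical correlations $\lambda_i$, the mutual information is $-\frac12\sum\log(1-\lambda_i^2)$. Pinsker's inequality and a passage to the limit give $\beta_Z(n)^2\le M_n$ once $M_n\le1/2$.

{\it The rounding.} Let $\Theta$ be uniform on $[0,1)$ and independent of $Z$, and define
$$V_k=\min_{j\in\mathbb Z}\Big(W_j+\frac{|k-j|}2\Big),\qquad Y_k=\Big\lfloor\Theta+\frac k2+V_k\Big\rfloor-\Big\lfloor\Theta+\frac{k-1}2+V_{k-1}\Big\rfloor .$$
Since $\Var W_n=O(n)$, a union bound shows that the minimum exists and that $W_k-V_k\ge0$ has an exponential tail. This gives $iii$). As $|V_k-V_{k-1}|\le1/2$, we have $Y_k\in\{0,1\}$. Put $\Theta_k=\Theta+k/2+W_k$ modulo $1$. The sequence $(Z_k,\Theta_k)$ is stationary, hence so is $Y$, and $EY_1=1/2$ by $iii$).

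Outside an event of exponentially small probability in $n$, we have $|W_j|<j/2$ for all $j\ge n$, and $|W_j-W_{3n}|<(3n-j)/2$ for all $j\le2n$. Then the minima defining $V_k$ may be restricted to $j\le n$ for $k\le0$, and to $j\ge2n$ for $k\ge3n$. So $(Y_k)_{k\le0}$ and $(Y_k)_{k>3n}$ agree with functions of
$$\big(\Theta_n,(Z_j)_{j\le n}\big)\qquad\mbox{and}\qquad\big(\Theta_{2n},(Z_j)_{j>2n}\big),$$
respectively.

It remains to decouple the two phases. Let $d=\sum_{n<j\le2n}e^{\ii j\theta}$. If $w$ is a trigonometric polynomial with coefficients $1$ on $(n,2n]$, then
$$n^2=\Big|\int w\bar d\,\Big|^2\le\int|w|^2f\cdot\int\frac{|d|^2}f=O(n^{3/2})\int|w|^2f .$$
So the conditional variance of $W_{2n}-W_n$, given the $Z_j$ with $j\notin(n,2n]$, is at least of order $\sqrt n$. Its conditional law modulo $1$ is therefore within $O(1/n)$ of uniform in total variation. Also $\Theta_n$ is uniform and independent of $Z$. Hence $\beta(3n+1)=O(\beta_Z(n)+1/n)$, which gives $i$).
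\end{dem}

\begin{cor}\label{sharp}
In each of the following cases there is a stationary, absolutely regular sequence $Y$, with $Y_1$ uniform on $\{0,1\}$ and partial sums $H_n$, that has the stated properties.
\begin{itemize}
\item[$i$)] $\beta(n)=O(1/(\sqrt{\log n}\,\log\log n))$, and (\ref{hyp}) holds.
\item[$ii$)] $\beta(n)=O(b(n))$ and $\Var H_n=o(n)$. Here $b(n)\ge1/\log n$ is any given nonincreasing sequence tending to $0$ with $\sum b(n)/(n\sqrt{\log n})=\infty$.
\item[$iii$)] $\beta(n)=O((\log n)^{-a})$ and $\Var H_n=O(n\exp(-(\log n)^{1/2-a}))$, for any given $0<a<1/2$.
\item[$iv$)] $\liminf_n e^{\omega_n}\Var H_n/n=0$, for any given $0\le\omega_n=o(\sqrt{\log n})$.
\end{itemize}
\end{cor}

\begin{dem}
We apply Theorem \ref{example} with four choices of $\rho$.

$i$) Take $\rho_1=0$ and $\rho_j=2/(j\log j)$ for $j\ge2$. The rate of $\beta$ follows, and $\Var W_{2^j}=O(2^j/\log^2(j+2))$. Each $W_k$ with $k\le2^J$ is a sum of increments over dyadic intervals of distinct lengths. Hence
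$$E\max_{0\le k\le2^J}|W_k|\le C\sum_{j\le J}\sqrt{(J-j+1)\Var W_{2^j}}=O(2^{J/2}/\log J),$$
and the largest standard deviation has the same bound. By Gaussian concentration, the probabilities that this maximum exceeds $2^{J/2}(\log J)^{-1/4}$ are summable in $J$. So $W_n=o(\sqrt n)$ a.s. Since $H_n-n/2-W_n=O(\log n)$ a.s., (\ref{hyp}) holds.

$ii$) Put $b_s=b(2^{2^{s+2}})$, and $\rho_j^2=2^{-s}(b_s^2-b_{s+1}^2)$ for $2^s\le j<2^{s+1}$. Then $\sum_{2^j>\sqrt n}\rho_j^2\le b(n)^2$, and
$$\sum_j\rho_j\ge\sum_s2^{s/2}(b_s-b_{s+1})\ge c\sum_s2^{s/2}b_s=\infty .$$

$iii$) Take $\rho_j=j^{-a-1/2}$.

$iv$) Choose integers $J_1<J_2<\cdots$ such that the numbers $e_s=(\omega_{2^{J_s}}+s)/\sqrt{J_s}$ are summable. Then $\rho=\sum_se_sJ_s^{-1/2}\one_{[1,J_s]}$ is square summable, and $R(J_s)\ge\omega_{2^{J_s}}+s$.
\end{dem}

\begin{rema}
{\rm At the rate in $iii$) we have $B(n)=O((\log n)^{1/2-a})$, so there Theorem \ref{lower} is optimal up to the constant in the exponent. By $iv$), the bound $\sqrt n\,e^{-o(\sqrt{\log n})}$ cannot be improved without assuming a rate.}
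\end{rema}

\section{Appendix}

We prove four lemmas and then Theorem \ref{key}. The first lemma is a version of the known dichotomy \cite{br94,br95}, included in the form that we need.

\begin{lem}\label{start}
Let $X$ be stationary, mixing and not degenerate. Then, for the sequence $X-X'$, we have $\Gamma_i(u)\to1$ as $i\to\infty$ for every $u>0$.
\end{lem}

\begin{dem}
The map $(X,X',x)\mapsto(TX,TX',x+X_1-X_1')$ preserves $P\otimes P\otimes dx$. Suppose that it has no nonzero invariant function in $L^2$. The mean ergodic theorem for Abel means, applied to $\one_{\{|x|\le R\}}$, gives $E(2R-|\tilde H_a|)^+\to0$ for every $R$, as the mean of the geometric variable $a$ tends to infinity. This proves the assertion.

Otherwise, the squared modulus of such a function is an invariant integrable density. Its integral in $x$ is a positive constant, by ergodicity of $T\times T$. Its smallest median $f(X,X')$ in $x$ satisfies
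$$f(TX,TX')=f(X,X')+X_1-X_1' .$$
For three independent copies, $f(X,X')+f(X',X'')+f(X'',X)$ is invariant, hence constant. Fixing a typical $X''$ gives $f(X,X')=f_1(X)+f_2(X')$ a.s. Then $X_1-f_1(TX)+f_1(X)$ is a.s.\ equal to a function of $X'$, so it is constant. Thus $X$ is degenerate, contrary to the hypothesis.
\end{dem}

Write
$$\psi(x+y)=\psi(x)+\psi(y)+D_o(x,y)+D_e(x,y),\qquad D_o(x,y)=\tfrac12\left(\psi(x+y)-\psi(x-y)\right).$$
Both $D_o$ and $D_e$ are symmetric, bounded and Lipschitz. In each variable $D_o$ is odd and $D_e$ is even.

\begin{lem}\label{psi}
There is a rapidly decreasing real function $\nu$ such that $D_o(x,y)=\int\sin\omega x\,\sin\omega y\,\nu(\omega)\,d\omega$. Moreover,
\begin{align}
|D_o(x,y+z)-D_o(x,y)|&\le C\sqrt{\psi(x)\psi(z)},\label{odd}\\
|D_e(x,y)|&\le C\left(\psi(x)^p\psi(y)+\psi(x)\psi(y)^p\right),\label{even}\\
s^{-2}\psi(sz)&\ge\psi(z)+c\,\psi(z)^{p+1}\qquad(0<s\le3/4).\label{gain}
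\end{align}
\end{lem}

\begin{dem}
The function $1-\psi$ and all its derivatives are integrable. So $\psi(z)=\int(1-\cos\omega z)\nu(\omega)d\omega$ with $\nu$ rapidly decreasing. This gives the formula for $D_o$ and (\ref{odd}). It also gives
$$|D_e(x,y)|=\Big|\int(1-\cos\omega x)(1-\cos\omega y)\nu(\omega)d\omega\Big|\le C\psi(x)\psi(y),$$
which is (\ref{even}) when $\max(|x|,|y|)\ge1$.

Near $0$ we have $\psi(z)=z^2-z^{2p+2}/p+\cdots$. Hence $|\partial_x^2\partial_y^2D_e|\le C(|x|+|y|)^{2p-2}$ for $|x|,|y|\le1$. Since $D_e$ is even in each variable and vanishes on the axes, integration gives (\ref{even}) in this case too.

For (\ref{gain}) it suffices to take $s=3/4$. The ratio $(s^{-2}\psi(sz)-\psi(z))/\psi(z)^{p+1}$ is continuous and positive, with positive limits at $0$ and $\infty$.
\end{dem}

\begin{lem}\label{geo}
Let $(h_k)_{k\in\mathbb Z}$ have stationary increments, with $h_0=0$. Let $a,a'$ be geometric with means $m$ and $2m$, and put $x=-uh_{-a}$, $y=uh_{a'}$. Then:
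\begin{itemize}
\item[$i$)] $E\psi(y)=2E\psi(x)+ED_o(x,y)+ED_e(x,y)$;
\item[$ii$)] $Ef(x)\le2Ef(y)$ for every $f\ge0$, and $E\psi(y)\le6E\psi(x)$;
\item[$iii$)] $E\psi(uh_t)\le10E\psi(x)$ if $m\ge2$ and $0\le t\le m$.
\end{itemize}
\end{lem}

\begin{dem}
The law of $a'$ is the equal mixture of the laws of $a$ and $a+a'$. So $2Ef(y)=Ef(x)+Ef(x+y)$, which gives $i$) and the first part of $ii$).

The function $\sqrt\psi$ is subadditive, and $a'$ has the law of a sum of $J$ copies of $a$, with $J$ geometric of mean $2$. As $EJ^2=6$, Minkowski's inequality gives the rest of $ii$).

For $iii$), write $h_t=h_{t+a}-(h_{t+a}-h_t)$ and use $P(t+a=k)\le4P(a=k)$.
\end{dem}

From now on we assume the hypotheses of Theorem \ref{key}, with $\beta_0$ small and $K_0$ large. Let $P^*$ be the product of the laws of $(X_s)_{s\le0}$ and $(X_s)_{s>g}$. It is within $\beta$ of their joint law. For $l\ge I$ put
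$${\cal F}_l^-=\sigma(X_s:-2^l<s\le0),\qquad{\cal F}_l^+=\sigma(X_s:g<s\le2^l),\qquad{\cal F}_l={\cal F}_l^-\vee{\cal F}_l^+ .$$

We say that two $\sigma$-algebras are {\it separated} under a probability $Q$ if their joint law is at most $C$ times the product of its marginals, and is within $C\beta$ of that product. The density with respect to the product is then within $C\sqrt\beta$ of $1$ in $L^2$. So, for $f$ and $f'$ measurable with respect to the two $\sigma$-algebras,
\begin{equation}\label{sep}
E_Q|ff'|\le C\,E_Q|f|\,E_Q|f'|,\qquad|\Cov_Q(f,f')|\le C\sqrt{\beta\,\Var_Qf\,\Var_Qf'}.
\end{equation}
The next lemma is in the spirit of ``$\rho$-mixing except on small sets'' \cite[Section 2.4]{survey}. For us it is essential that the exceptional sets are local and nested.

\begin{lem}\label{good}
There are decreasing events $G_l\in{\cal F}_l$, invariant under $X\mapsto-X$, such that $P(G_l)\ge1-27\beta$ and ${\cal F}_l^-$, ${\cal F}_l^+$ are separated under $P(\cdot\,|G_l)$.
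\end{lem}

\begin{dem}
Let $f_k$ and $f_k^*$ be the densities of $P$ and $P^*$ on ${\cal F}_k$ with respect to $P+P^*$, chosen invariant under the change of sign. Let $A_l'$ be the event that $f_k>2f_k^*$ for some $I\le k\le l$. Splitting according to the first such $k$ gives $P(A_l')\ge2P^*(A_l')$. Hence $P^*(A_l')\le\beta$ and $P(A_l')\le2\beta$. Define $A_l''$ by exchanging the two measures, and let $A_l=A_l'\cup A_l''$. Both measures give $A_l$ mass at most $3\beta$.

Put
$$G_l^\pm=\left\{P^*(A_l\,|\,{\cal F}_l^\pm)\le1/4\right\},\qquad G_l=A_l^c\cap G_l^-\cap G_l^+ .$$
The conditional probabilities are obtained by integrating out the other half of the sequence, so they increase with $l$. Thus $G_l$ decreases, and Markov's inequality gives $P(G_l^\pm)\ge1-12\beta$.

On ${\cal F}_l$ we have $\frac12\one_{G_l}P^*\le\one_{G_l}P\le2\cdot\one_{G_l^-}\one_{G_l^+}P^*$. By the first inequality, the marginal of $\one_{G_l}P$ on ${\cal F}_l^\pm$ is at least $\frac12(\frac34-12\beta)\one_{G_l^\pm}P$. With the second, this gives the required domination. Finally, $P(\cdot\,|G_l)$ is within $C\beta$ of $P^*$, hence of the product of its own marginals.
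\end{dem}

\noindent{\bf Proof of Theorem \ref{key}.}
Put
$$L=\lceil100\log K\rceil,\qquad\ell=\lfloor\tfrac1{100}\log_2K\rfloor,\qquad N=2^{5L}.$$
The numbers $U_Ig$, $2^{-I}g$, $(3/4)^L$ and $2^{\ell-L}$ are all at most $K^{-10}$.

\medskip\noindent{\it Step 1. A first estimate.}
Let $i\ge I$ and $u\le U_I$, and apply Lemma \ref{geo} to $H$ with $m=2^i$. We have $P(a'\le g)\le K^{-10}$ and $E|uH_g|\le K^{-10}$. Given $a'>g$, the variable $y-uH_g$ has the original law of $y$, and is within $\beta$ of being independent of $x$. Under independence $D_o$ has mean zero, by symmetry. So (\ref{even}) gives
\begin{equation}\label{crude}
|\Gamma_{i+1}(u)-2\Gamma_i(u)|\le C\Gamma_i(u)^2+C\beta .
\end{equation}
Inductively, $\Gamma_{i+1}(U_i)=2v(1+O(v))$. Since $\Gamma_{i+1}(u)/u^2$ is decreasing, $U_{i+1}$ exists and
\begin{equation}\label{crude2}
2U_{i+1}^2\le(1+Cv)U_i^2 .
\end{equation}
In particular $U_{i+1}\le\frac34U_i$. The rest of the proof reduces the total loss $CKv$ allowed by (\ref{crude2}).

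\medskip\noindent{\it Step 2. The sequence observed at good times.}
Attach to the sites independent marks $\vartheta_s$, uniform on $(0,1)$ and independent of $X$. Let $l$ run through $I,I+L,I+2L,\dots$, up to $I+K$, and put
$$\pi_l=P(G_l\setminus G_{l+7L})+K^{-10},\qquad\mbox{so that}\qquad\sum_l\pi_l\le C\beta .$$
Fix $l$, and let
$$\Lambda=\{s:\ T^sX\in G_l,\ \vartheta_s\le2^{-l-L}\}.$$
List the points of $\Lambda\cup\{0\}$ as $\cdots<\tau_{-1}<\tau_0=0<\tau_1<\cdots$. Put $h_k=H_{\tau_k}$, and let $Z_k$ be the string of pairs $(X_s,\vartheta_s)$ with $\tau_{k-1}<s\le\tau_k$.

Let $\PP=P(\cdot\,|\,0\in\Lambda)$, with expectation $\EE$, written $\EE_l$ when $l$ varies. Norms and covariances below refer to $\PP$. The shift $\theta$ by $\tau_1$ is a first return map, so it preserves $\PP$. By Kac's formula, $\EE\tau_1\le2^{l+L+1}$. Also $h$ and $-h$ have the same law under $\PP$.

Let ${\cal A}^-$ be generated by ${\cal F}^-_{l+7L}$ and the marks at $s\le0$, and ${\cal A}^+$ by ${\cal F}^+_{l+7L}$ and the marks at $s>0$. Let $E^+$ be the event that
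\begin{itemize}
\item no site in $[1,2^{l+1}]$ has a mark at most $2^{-l-L}$, and
\item $\Lambda$ has at least $N$ points in $(2^{l+1},2^{l+7L-1}]$.
\end{itemize}
Let $E^-$ be its mirror image. Whether $T^sX\in G_l$ depends only on sites within $2^l$ of $s$, so $E^\pm\in{\cal A}^\pm$. By Markov's inequality, $\PP(E^\pm)\ge1-C2^{-L}$. Put
$${\cal E}=G_{l+7L}\cap E^-\cap E^+,\qquad\QQ=\PP(\cdot\,|\,{\cal E}).$$
Then $\PP({\cal E})\ge1-C\pi_l$.

By Lemma \ref{good} and the independence of the marks, ${\cal A}^-$ and ${\cal A}^+$ are separated under $\PP(\cdot\,|G_{l+7L})$. They remain separated under $\QQ$. Indeed, by (\ref{sep}), restricting to $E^+$ multiplies the marginal on ${\cal A}^-$ by a factor between $1-C2^{-L}$ and $1$, and likewise on the other side. Consequently
\begin{equation}\label{star}
\sigma(Z_{1-N},\dots,Z_0)\ \mbox{ and }\ \sigma(h_1-H_g,Z_2,\dots,Z_N)\ \mbox{ are separated under }\QQ .
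\end{equation}

Let $u\le U_I$, $x=-uh_{-a}$ and $y=uh_{a'}$, where the lags $a,a'$ are geometric or constant, with means at most $2^{4L+\ell}$. Then
\begin{align}
\EE\,\psi(x)^j\psi(y)^k&\le C\,\EE\psi(x)^j\,\EE\psi(y)^k+C\pi_l\qquad(j,k\in\{1,p\}),\label{prod}\\
|\EE D_o(x,y)|&\le C\sqrt\beta\left(\EE\psi(x)+\EE\psi(y)\right)+C\pi_l .\label{corr}
\end{align}
To see this, pass from $\PP$ to $\QQ$, discard lags larger than $N$, and replace $y$ by $y-uH_g$. Each operation changes the mean of a bounded Lipschitz function by $O(\pi_l)$. Now (\ref{prod}) follows from (\ref{star}) and (\ref{sep}). For (\ref{corr}), apply (\ref{sep}) to $\sin\omega x$ and $\sin\omega y$, which have mean zero under $\PP$, and integrate against $\nu$.

\medskip\noindent{\it Step 3. Truncated moments at good times.}
For $i\ge l+L$ put $m_i=2^{i-l-L}$ and $\Gamma_i^l(u)=\EE\psi(uh_a)$, with $a$ geometric of mean $m_i$. Equivalently,
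$$\Gamma_i^l(u)=E\left(\psi(uH_\tau)\,|\,G_l\right),\qquad\tau=\min\{s>0:\ T^sX\in G_l,\ \vartheta_s\le2^{-i}\}.$$
Given $G_l$, the sequences $X$ and $T^\tau X$ have the same law, again by invariance under a first return map. If both lie in $G_{l+L}$, then $\tau$ does not change when $l$ is replaced by $l+L$. The same argument compares the whole space with $G_l$. So
\begin{equation}\label{change}
|\Gamma_i^l-\Gamma_i^{l+L}|\le C\pi_l,\qquad|\Gamma_i^l-\Gamma_i|\le C\beta .
\end{equation}

Suppose that $u\le U_I$, $k\le l+5L+\ell$ and $\Gamma_k^l(u)\le3v$. Whenever $\Gamma^l_{j+1}(u)$ is small, so is $\Gamma_j^l(u)\le2\Gamma_{j+1}^l(u)$. Then Lemma \ref{geo}, (\ref{even}), (\ref{prod}) and (\ref{corr}) give $\Gamma_j^l(u)\le\frac23\Gamma_{j+1}^l(u)+C\pi_l$. By downward induction and Lemma \ref{geo} $iii$),
\begin{equation}\label{back}
\tfrac1{10}\max_{0\le t\le m_j}\EE\psi(uh_t)\le\Gamma_j^l(u)\le(2/3)^{k-j}\,\Gamma_k^l(u)+C\pi_l,\qquad l+L<j\le k .
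\end{equation}

We use the index $l$ for the block of scales ${\cal B}_l=\{l+4L,\dots,l+5L-1\}$. For $i\in{\cal B}_l$ put
$$u_i=U_{i+\ell},\qquad v_i=\Gamma_i^l(u_i).$$
By (\ref{change}), $\Gamma^l_{i+\ell}(u_i)$ lies in $[v/2,2v]$. Lemma \ref{geo} $ii$) and (\ref{back}) give
\begin{equation}\label{size}
K^{-1/25}\le6^{-\ell}v/2\le v_i\le2(2/3)^\ell v+C\pi_l\le3v .
\end{equation}
Call $l$ {\it clean} if $\pi_l\le K^{-1/10}$. At most $C\beta K^{1/10}$ indices are not clean. For clean $l$ and $i\in{\cal B}_l$,
\begin{equation}\label{clean}
v_i\le K^{-1/200},\qquad\pi_l\le K^{-1/50}v_i^2 .
\end{equation}

For such $l$ and $i$, let $a,a'$ be geometric with means $m_i,2m_i$, let $x=-u_ih_{-a}$ and $y=u_ih_{a'}$, and define
$$\chi_i=v_i^{-1}E_{a,a'}D_o(x,y),$$
where $E_{a,a'}$ averages over the lags only. The mean of $\chi_i$ plays the role of a correlation at scale $i$. By (\ref{odd}), (\ref{prod}) and (\ref{clean}),
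\begin{equation}\label{mom}
|\chi_i|\le K^{1/25},\qquad\EE\chi_i^2\le v_i^{-2}\,\EE D_o(x,y)^2\le C .
\end{equation}

By (\ref{even}), (\ref{prod}) and Lemma \ref{geo} $ii$), we have $|\EE D_e(x,y)|\le Cv_i\,\EE\psi(y)^p+C\pi_l$. This loss is absorbed by the gain in (\ref{gain}), because $Cv_i\psi^p\le c\,\psi^{p+1}+C'v_i^{p+1}$ for an absolute constant $C'$. Thus
$$\frac{u_i^2}{u_{i+1}^2}\,\Gamma^l_{i+1}(u_{i+1})\ge\EE\psi(y)+c\,\EE\psi(y)^{p+1}\ge v_i\left(2+\EE\chi_i-Cv_i^p\right)-C\pi_l .$$
Here $v_i^p\le K^{-2}$, $\EE\chi_i$ is small by (\ref{corr}), and $\Gamma^l_{i+1}(u_{i+1})=v_{i+1}+O(\pi_l)$ by (\ref{change}). Taking logarithms,
\begin{equation}\label{step}
\log\frac{u_i^2\,v_{i+1}}{2u_{i+1}^2\,v_i}\ge-C|\EE_l\chi_i|-CK^{-2}-CK^{1/25}\pi_l .
\end{equation}
If $l$ is not clean, the left side is still at least $-C\log K$, by (\ref{size}).

In the next three steps we prove that
\begin{equation}\label{goal}
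\sum_{l\ {\rm clean}}\ \sum_{i\in{\cal B}_l}|\EE_l\chi_i|\le C\beta\sqrt K .
\end{equation}

\medskip\noindent{\it Step 4. Local functions and almost invariant functions.}
Let $\phi$ be a bounded real function of $Z_{1-q},\dots,Z_q$, let $\Phi$ be any bounded real variable, and let $3q2^j\le N$. We claim that
\begin{align}
|\Cov(\phi,\Phi)|\le{}&(3/4)^j\|\phi\|_2\|\Phi\|_2+Cj\pi_l\|\phi\|_\infty\|\Phi\|_\infty\nonumber\\
&+\max_{0\le t\le3q2^j}\left|\Cov(\phi\circ\theta^t,\Phi\circ\theta^t-\Phi)\right| .\label{dec}
\end{align}
Assume $|\phi|\le1$, and put $M_j=2^{-j}\sum_{0\le s<2^j}\phi\circ\theta^{3qs}$. By invariance of $\PP$, the difference $\Cov(\phi,\Phi)-\Cov(M_j,\Phi)$ is bounded by the last term of (\ref{dec}). So it suffices to find a function $f_j$ of $M_j$ with
$$|f_j|\le1,\qquad\Var f_j\le(9/16)^j\Var\phi,\qquad\EE|M_j-f_j|\le Cj\pi_l .$$
Take $f_0=\phi$, and suppose that $f_j$ has been found. After a shift, $M_{j+1}$ is the mean of two translates of $M_j$, one measurable with respect to each $\sigma$-algebra in (\ref{star}). Let $f'$ and $f''$ be the corresponding translates of $f_j$. Let $f$ equal $(f'+f'')/2$ on ${\cal E}$, and the $\QQ$-mean of $(f'+f'')/2$ outside ${\cal E}$. Since $\PP({\cal E})\Var_\QQ\le\Var_\PP$, (\ref{sep}) gives
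$$\Var f=\PP({\cal E})\Var_\QQ\frac{f'+f''}2\le\frac{1+C\sqrt\beta}2\Var f_j\le\frac9{16}\Var f_j .$$
The error in $L^1$ has grown by at most $2\PP({\cal E}^c)\le C\pi_l$. Shift back, and let $f_{j+1}$ be the conditional expectation of $f$ given $M_{j+1}$. This preserves the three bounds and proves (\ref{dec}).

\medskip\noindent{\it Step 5. The variables $\chi_k$ are almost invariant and weakly correlated.}
Let $l$ be clean, $k\in{\cal B}_l$, $l+L<j\le k$ and $1\le t\le m_j$. With $a,a'$ as in the definition of $\chi_k$, put
$$x=-u_kh_{-a},\qquad z=u_kh_t,\qquad y=u_k(h_{t+a'}-h_t).$$
In $\chi_k$ condition the lags on $a'>t$, and in $\chi_k\circ\theta^t$ condition them on $a>t$. By lack of memory, these two variables become
$$v_k^{-1}E_{a,a'}D_o(x,z+y)\qquad\mbox{and}\qquad v_k^{-1}E_{a,a'}D_o(x+z,y).$$
Each condition has probability at least $\max(1/4,1-t/m_k)$. So the changes are at most $C\sqrt{t/m_k}$ in $L^2$, by the Cauchy--Schwarz inequality and (\ref{mom}), and at most $CK^{1/25}t/m_k$ pointwise. By (\ref{odd}),
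$$|D_o(x,z+y)-D_o(x+z,y)|\le C\sqrt{\psi(z)}\left(\sqrt{\psi(x)}+\sqrt{\psi(y)}\right).$$
Applying (\ref{prod}) at $\tau_0$ and at $\tau_t$, and then (\ref{back}) and (\ref{clean}), we get
\begin{equation}\label{inv2}
\|\chi_k\circ\theta^t-\chi_k\|_2\le C(2/3)^{(k-j)/2}+CK^{-1/100}.
\end{equation}

For $t\le2^L=m_{l+2L}$ we need a bound that is linear in $\pi_l$. Since $u_k\le(3/4)^LU_{l+3L}$,
$$\sqrt{\psi(z)}\le(3/4)^L+2\psi(U_{l+3L}h_t).$$
By (\ref{change}), $\Gamma^l_{l+3L}(U_{l+3L})\le2v$. So (\ref{back}) shows that the right side has mean at most $C\pi_l$. Hence
\begin{equation}\label{inv1}
\|\chi_k\circ\theta^t-\chi_k\|_1\le CK^{1/25}\pi_l,\qquad0\le t\le2^L .
\end{equation}

Now let $i,k\in{\cal B}_l$ with $k-i\ge6$, and put $d=\lfloor(k-i)/3\rfloor$ and $q=2^dm_i$. Let $\phi$ be the part of $\chi_i$ coming from lags $a,a'\le q$. By (\ref{mom}) and the Cauchy--Schwarz and Markov inequalities, $\|\chi_i-\phi\|_2\le C2^{-d/2}$. Apply (\ref{dec}) with $j=d$ and $\Phi=\chi_k$. The shifts that occur are at most $m_{i+2d+2}$, so (\ref{inv2}) applies, and
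$$|\Cov(\chi_i,\chi_k)|\le C(2/3)^{d/2}+CK^{-1/100}+CLK^{2/25}\pi_l .$$

Choose signs $\sigma_i=\pm1$ with $\sigma_i\EE\chi_i\ge0$, and put $\eta_l=K^{-1/2}\sum_{i\in{\cal B}_l}\sigma_i\chi_i$. Summing the covariances, and using $\pi_l\le K^{-1/10}$, gives
\begin{equation}\label{eta}
\EE\eta_l\ge0,\qquad\Var\eta_l\le CL/K,\qquad|\eta_l|\le\kappa:=LK^{1/25-1/2}\le K^{-2/5}.
\end{equation}

\medskip\noindent{\it Step 6. Adding the blocks.}
We need a version of $\eta_l$ that is defined on the whole space. In each $\chi_i$ omit the lags larger than $N$ and replace $h_{a'}$ by $h_{a'}-H_g$. Set the resulting sum equal to $0$ outside $E^-\cap E^+$, and call it $\hat\eta_l$. Then
$$|\hat\eta_l|\le\kappa,\qquad\EE_l|\hat\eta_l-\eta_l|\le CK^{-10}.$$
The variable $\hat\eta_l$ depends only on ${\cal F}_{l+7L}$ and on the marks at $0<|s|\le2^{l+7L}$.

Consider the reflection that changes the signs of all $X_s$ with $s>g$. It preserves $P^*$. Because $G_l$ is local and invariant under the change of sign, it also preserves $E^\pm$ and, on these events, the points $\tau_k$ with $|k|\le N$. So it changes the sign of every $\hat\eta_l$. Therefore any odd function of these variables that is bounded by $1$ has mean $O(\beta)$, under $P$ and under each $P(\cdot\,|G_l)$.

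Let $l_1<l_2<\cdots$ be the clean indices in one residue class modulo $7L$. Put
$$\Sigma_n=\hat\eta_{l_1}+\dots+\hat\eta_{l_n},\qquad z_n=E\left(\one_{G_{l_n}}e^{\ii\Sigma_n}\right),\qquad\varphi_n=\EE_{l_n}e^{\ii\eta_{l_n}} .$$
Write $l=l_n$. The variable $e^{\ii\Sigma_{n-1}}$ depends only on the sites $|s|\le2^l$. After multiplication by $\one_{\{\min(\tau_1,-\tau_{-1})>2^l\}}$, which changes it with $\PP$-probability $O(2^{-L})$, it is a function of $Z_0$ and $Z_1$.

Apply (\ref{dec}), with $q=1$ and $j=L-2$, to the real and imaginary parts of this function and of $e^{\ii\eta_l}-1$. The latter is bounded by $\kappa$, and (\ref{inv1}) controls the last term of (\ref{dec}). The covariances are $O(L\kappa\pi_l)=O(\pi_l)$, and therefore
$$\EE_le^{\ii\Sigma_n}=\varphi_n\,\EE_le^{\ii\Sigma_{n-1}}+O(\pi_l).$$
These variables do not depend on $\vartheta_0$, so here $\EE_l$ is just expectation given $G_l$. Thus $z_1=\varphi_1+O(\beta)$ and
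$$z_n=\varphi_nz_{n-1}+O\left(\pi_{l_n}+P(G_{l_{n-1}}\setminus G_{l_n})\right).$$
The errors have sum $O(\beta)$ because the events $G_l$ decrease. Hence, uniformly in $n$,
$$Ee^{\ii\Sigma_n}=\varphi_1\cdots\varphi_n+O(\beta).$$

The left side has imaginary part $O(\beta)$, by the reflection. There are at most $K/L+1$ factors, and $|\varphi_n|\ge1-\frac12\Var\eta_{l_n}\ge1-CL/K$, so $|\varphi_1\cdots\varphi_n|\ge c$. It follows that every partial sum of the principal arguments $\arg\varphi_n$ has sine $O(\beta)$. These partial sums start at $0$ and move in steps of size at most $\kappa$. As $\beta$ and $\kappa$ are small, they cannot leave the neighborhood of $0$, and so
$$\sum_n\arg\varphi_n=O(\beta).$$

The reflection, applied to the odd function $\sin t-t$, also gives
$${\rm Im}\,\varphi_n=\EE_{l_n}\eta_{l_n}+O(\beta\kappa^3+K^{-10}).$$
These errors have sum $O(\beta)$, since $K\kappa^3\le1$. As $|\varphi_n-1|\le\kappa$, the number $\arg\varphi_n$ is ${\rm Im}\,\varphi_n$ times a factor in $[1/2,2]$. The means $\EE_{l_n}\eta_{l_n}$ are nonnegative, so $\sum_n\EE_{l_n}\eta_{l_n}\le C\beta$. Adding the seven residue classes proves (\ref{goal}).

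\medskip\noindent{\it Step 7. Conclusion.}
Let $i_0=I+4L\le i\le I+K$. Sum (\ref{step}) over the scales from $i_0$ to $i-1$ and use (\ref{goal}). The terms $K^{1/25}\pi_l$ and the blocks that are not clean contribute at most $C\beta L^2K^{1/10}\le C\beta\sqrt K$. We obtain
$$\log\frac{2^iu_i^2}{2^{i_0}u_{i_0}^2}\le\log\frac{v_i}{v_{i_0}}+C\beta\sqrt K+\frac CK .$$
Recall that $u_i=U_{i+\ell}$. By (\ref{crude2}), the first $4L+\ell$ steps after $I$ increase $\log(2^iU_i^2)$ by at most $CLv$. So it remains to bound $Lv$ and $\log(v_i/v_{i_0})$ by $C\beta\sqrt K+CK^{-1/500}$.

If $\beta>K^{-1/4}$, both are at most $CL\le C\beta\sqrt K$, by (\ref{size}).

If $\beta\le K^{-1/4}$, then $Lv\le K^{-1/500}$ and $\beta\le vK^{-1/25}$. We have $\Gamma_{i+\ell}(u_i)=v$, and $\Gamma_j(u_i)\ge6^{-\ell}v\ge K^{-1/25}$ for $i\le j\le i+\ell$. Downward induction, using $\Gamma_j\le2\Gamma_{j+1}$ and (\ref{crude}), shows that for $i\le j<i+\ell$,
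$$\Gamma_j(u_i)\le v,\qquad\Gamma_{j+1}(u_i)=2\Gamma_j(u_i)(1+O(v)).$$
With (\ref{change}), this gives $v_i=2^{-\ell}v\,e^{O(Lv)}$, and the same holds for $v_{i_0}$. So $\log(v_i/v_{i_0})=O(Lv)$, and the theorem is proved. $\quad\Box$

\end{document}
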